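# Farkas-type results for degenerate composed convex systems: for Borel data one reduction step almost always suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Slater-type condition, Boţ, Hodrea and Wanka used conjugate functions to characterize the inequalities $f(F(x))\ge 0$ implied by a finite convex system in $\mathbb R^n$. For a consistent system without this condition, their certificate is valid after finitely many facial reduction steps. The worst case takes $d$ steps, where $d$ is the number of inner functions and constraints. We determine how rare long reductions are when these $d$ functions are shifted by constants. If the ground set and the domain of $f$ are Borel sets, one step suffices for all consistent shifts outside a set of $(d-1)$-dimensional Hausdorff measure zero, and a similar statement holds on every level of degeneracy. Under the same assumption, for almost every shift having a least-squares correction, the correction vector provides the step for the corrected system. For semialgebraic and other tame data, more than $r$ steps are needed only in codimension at least $r+1$. Examples show that these bounds are optimal.

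**Key Words.** Farkas-type results, composed convex functions, conjugate duality, facial reduction, singularity degree

**AMS subject classification.** 49N15, 90C25, 90C46, 52A20

## 1 Introduction

Convex systems without strictly feasible points arise in ordinary situations. They occur when a parameter is pushed to the limit of feasibility, and when an inconsistent system is relaxed as little as possible (see [6], [7]). One would like short dual descriptions of the consequences of such systems.

The statement studied in this paper is
$$x\in X,\ G(x)\leqq 0\ \Rightarrow\ f(F(x))\ge 0,$$
with convex data and an increasing outer function $f$. Boţ, Hodrea and Wanka [4, Theorem 4.1] proved, under a Slater-type condition $(CQ)$, that it holds if and only if
$$f^*(\beta)+(\beta^TF)^*(p)+(\alpha^TG)^*_X(-p)\le 0$$
for some $p$, $\alpha\geqq0$ and $\beta\geqq0$. Later work replaced $(CQ)$ by conditions on epigraphs of conjugates (see [8]), or excluded a duality gap for special data (see [21]).

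For general data without a qualification, the certificate has to be changed. This is done by facial reduction, introduced by Borwein and Wolkowicz [3] and developed, among others, by Liu and Pataki [17] and Scott [20]. The number of steps can grow linearly with the dimension, and each step brings a new vector of multipliers. The genericity results known to us, such as [2] and [12], show that constraint qualifications hold for most instances. They do not describe the instances where the qualifications fail.

Our aim is to give such a description. We add a vector $b\in\mathbb R^d$ to $(F,G)$. The consistent shifts not covered by [4] lie on a convex hypersurface. Those having at least $q$ linearly independent abnormal multipliers form a set of $\sigma$-finite Hausdorff measure $\mathcal H^{d-q}$, by a theorem of Anderson and Klee [1]. Let $E_{q,r}$ be the part of this set on which $r$ steps do not suffice. We prove the following bounds.

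| | $X$ and $\operatorname{dom}(f)$ Borel | tame data |
|---|---|---|
| $1\le r<d-q$ | $\mathcal H^{d-q}(E_{q,r})=0$ | $\dim E_{q,r}\le d-q-r$ |
| $r=d-q$ | countable | countable |
| $r>d-q$ | empty | empty |

The dimension bound is attained, and the null set cannot be made smaller on the scale of Hausdorff gauge functions. For almost every least-squares correction we also identify the reduction step and estimate the multipliers. These results concern the size of exceptional sets. A prescribed shift can still require $d$ steps.

Several ingredients come from earlier work. Section 3 adapts facial reduction to the dual problem of [4]. Reading the number of steps from the set of consistent right-hand sides follows Drusvyatskiy, Pataki and Wolkowicz [10]. Larman [16] proved that the relative boundaries of the proper faces of a convex body fill a set of surface measure zero, and Caravenna and Daneri [5] disintegrated the Lebesgue measure along the faces of a convex function. The qualitative part of our Theorem 4.1 can also be derived from [5]. We give a short direct proof of a sharp quantitative form, using the contraction idea familiar from optimal transport.

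Section 2 collects the tools. Section 3 contains the duality assertions, and Section 4 estimates the number of steps. The main results and their optimality are proved in Section 5. Section 6 treats two particular problems.

## 2 Notations and preliminaries

We write $\leqq$ for the componentwise order, $|S|$ for Lebesgue measure and $v(P)$ for the optimal value of a problem $(P)$. The symbols $\operatorname{ri}$, $\operatorname{cl}$, $\operatorname{co}$, $\operatorname{cone}$, $\operatorname{dom}$ and $\partial$ have their usual meaning. The indicator and support functions of $S$ are $\delta_S$ and $\sigma_S$. The conjugate of $g$ relative to $S$ is
$$g_S^*(p)=\sup_{x\in S}\{p^Tx-g(x)\}.$$
A function $f$ is *increasing* if $y\leqq y'$ implies $f(y)\le f(y')$.

Let $C\subseteq\mathbb R^d$ be nonempty and convex. We denote by $C[\xi]$ the set of maximizers of $z\mapsto\xi^Tz$ over $C$. The normal cone at $b\in C$ is $N_C(b)=\{\xi:b\in C[\xi]\}$. The Euclidean projection $\pi$ onto $\operatorname{cl}(C)$ is Lipschitz, and $\pi^{-1}(b)=b+N_C(b)$ for $b\in C$.

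**Definition 2.1** The vectors $\xi^1,\dots,\xi^r$ *resolve* $b\in C$ if the sets $C_0=C$, $C_j=C_{j-1}[\xi^j]$ satisfy $b\in\operatorname{ri}(C_r)$. The least possible $r\ge0$ is the *depth* $\operatorname{dep}_C(b)$.

We use three published theorems.

**Theorem 2.1** (cf. [18, Theorem 16.4]) If $g_1,g_2$ are proper and convex and the relative interiors of their domains meet, then
$$(g_1+g_2)^*(c)=\min_p\{g_1^*(p)+g_2^*(c-p)\}.$$

**Theorem 2.2** (superadditivity of the Monge–Ampère measure, cf. [14, Chapter 2]) If $\varphi,\psi:\mathbb R^d\to\mathbb R$ are convex and $Q$ is compact, then
$$|\partial(\varphi+\psi)(Q)|\ge|\partial\varphi(Q)|+|\partial\psi(Q)|.$$

**Theorem 2.3** (a case of Eilenberg's inequality, cf. [13, 2.10.25]) Let $T:\mathbb R^d\to\mathbb R^d$ be Lipschitz, $|S|=0$ and $1\le q\le d$. Then $\mathcal H^q(S\cap T^{-1}(b))=0$ for $\mathcal H^{d-q}$-almost every $b$.

A *Souslin set* is a continuous image of a Borel set. Souslin sets are Lebesgue measurable, and they are stable under finite products, finite intersections, continuous images and continuous preimages (see [15]).

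*Definable* means definable in an o-minimal structure on the real field. Semialgebraic sets are the basic example. The dimension of a definable set equals its Hausdorff dimension and is preserved by definable injections. If all fibers of a definable surjection $S\to S'$ have dimension at most $j$, then $\dim S\le\dim S'+j$. If they all have dimension at least $j$, then $\dim S\ge\dim S'+j$ (see [9]). A negative bound on a dimension means that the set is empty.

**Proposition 2.4** For $b\in C$ put $C^b=C\cap(b+N_C(b)^\perp)$.

(a) One has $\operatorname{dep}_C(b)\le1+\operatorname{dep}_{C^b}(b)$ and $\operatorname{dep}_C(b)\le\dim C$. If the depth is positive, then $\dim N_C(b)\ge d-\dim C+1$.

(b) If $z\in\operatorname{ri}(C^b)$, then $N_C(z)=N_C(b)$ and $C^z=C^b$.

(c) Both $N_C(b)$ and $\operatorname{dep}_C(b)$ depend only on $\operatorname{cone}(C-b)$.

**Proof.** (a) Take $\xi\in\operatorname{ri}(N_C(b))$. For $z\in C[\xi]$, the linear function $\eta\mapsto\eta^T(z-b)$ is nonpositive on $N_C(b)$ and vanishes at $\xi$. It therefore vanishes on $N_C(b)$. Hence $C[\xi]=C^b$, which gives the first inequality.

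If $b\notin\operatorname{ri}(C)$, some normal at $b$ is nonconstant on $C$. This gives the bound on $\dim N_C(b)$ and also $\dim C^b<\dim C$. The second inequality follows by induction.

(b) Every normal at $b$ is a normal at all points of $C^b$. Conversely, a linear function maximized over $C$ at $z\in\operatorname{ri}(C^b)$ is constant on $C^b$, so it is maximized at $b$. Finally, $z-b\in N_C(b)^\perp$ gives $C^z=C^b$.

(c) The cone $N_C(b)$ is the polar of $\operatorname{cone}(C-b)$. For $\xi\in N_C(b)$ we have $\operatorname{cone}(C[\xi]-b)=\operatorname{cone}(C-b)\cap\xi^\perp$. Moreover, $b\in\operatorname{ri}(C)$ exactly when $\operatorname{cone}(C-b)$ is a subspace. $\square$

## 3 Duality for the shifted composed problem

Throughout, $X\subseteq\mathbb R^n$ is nonempty and convex, and $f:\mathbb R^k\to\overline{\mathbb R}$ is proper, convex and increasing. The maps $F:\mathbb R^n\to\mathbb R^k$ and $G:\mathbb R^n\to\mathbb R^m$ have convex components. No closedness is assumed. We put $d=k+m$ and $H=(F,G)$. Shifts are written $b=(u,w)$ and multipliers $\lambda=(\beta,\alpha)$, both in $\mathbb R^k\times\mathbb R^m$.

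For a fixed $c\in\mathbb R^n$ consider
$$(P_b)\qquad\inf_{x\in X,\ G(x)+w\leqq0}\{f(F(x)+u)-c^Tx\}.$$
We call $x$ *admissible* for $b$ if $(x,b)$ belongs to the convex set
$$\Gamma=\{(x,b):x\in X,\ G(x)+w\leqq0,\ F(x)+u\in\operatorname{dom}(f)\}.$$
A shift is *consistent* if it has an admissible point. The consistent shifts form the convex set
$$C=\big(\operatorname{dom}(f)\times(-\mathbb R^m_+)\big)-H(X),$$
and $C-\mathbb R^d_+=C$. The function $b\mapsto v(P_b)$ is convex and increasing, with domain $C$.

By Theorem 2.1, for $\lambda\geqq0$ and every nonempty convex $X'$,
$$(\lambda^TH)^*_{X'}(c)=\min_p\big\{(\beta^TF)^*(p)+(\alpha^TG)^*_{X'}(c-p)\big\}.\tag{1}$$

**Definition 3.1** Let $b\in C$, $X_0=X$ and $Y_0=\operatorname{dom}(f)$. A *reduction with $r$ steps at $b$* consists of $p^j\in\mathbb R^n$ and $\lambda^j=(\beta^j,\alpha^j)\geqq0$, $j=1,\dots,r$, such that
$$\sigma_{Y_{j-1}}(\beta^j)+((\beta^j)^TF)^*(p^j)+((\alpha^j)^TG)^*_{X_{j-1}}(-p^j)\le(\lambda^j)^Tb,\tag{2}$$
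where
$$X_j=\operatorname*{argmin}_{x\in X_{j-1}}(\lambda^j)^TH(x),\qquad Y_j=Y_{j-1}[\beta^j].$$

Zero vectors are allowed, so a reduction can always be lengthened. We have $N_C(b)\subseteq\mathbb R^d_+$, and for $\lambda\geqq0$,
$$\sigma_C(\lambda)=\sigma_{Y_0}(\beta)+(\lambda^TH)_X^*(0).$$
By (1), the possible first multipliers $\lambda^1$ are therefore exactly the elements of $N_C(b)$. We call them the *abnormal multipliers* at $b$.

**Proposition 3.1** If $x$ is admissible for $b$, then every reduction at $b$ satisfies
$$x\in X_j,\qquad F(x)+u\in Y_j,\qquad(\alpha^j)^T(G(x)+w)=0,\qquad j=1,\dots,r.$$
In particular, all $X_j$ and $Y_j$ are nonempty and convex.

**Proof.** Put $y=F(x)+u$ and assume that $x\in X_{j-1}$ and $y\in Y_{j-1}$. By (1) and (2),
$$(\lambda^j)^Tb\le(\beta^j)^Ty-(\lambda^j)^TH(x)\le\sigma_{Y_{j-1}}(\beta^j)-\inf_{X_{j-1}}(\lambda^j)^TH\le(\lambda^j)^Tb.$$
Equality in the first inequality gives the complementarity relation. Equality in the second gives the two inclusions. $\square$

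For a given reduction put
$$\Phi_r(p,\lambda)=f^*_{Y_r}(\beta)+(\beta^TF)^*(p)+(\alpha^TG)^*_{X_r}(c-p).$$
The dual problem is
$$(D_b^r)\qquad\sup\{\lambda^Tb-\Phi_r(p,\lambda)\},$$
where the supremum runs over all reductions with $r$ steps at $b$, all $p\in\mathbb R^n$ and all $\lambda\geqq0$. For $r=0$, $b=0$ and $c=0$ this is the dual problem of [4].

**Theorem 3.2** For all $b\in C$ and $r\ge0$ one has $v(P_b)\ge v(D_b^r)$.

**Proof.** Let $x$ be admissible and $y=F(x)+u$. By Proposition 3.1 we may insert $y$ and $x$ in the three suprema defining $\Phi_r$. This gives
$$\Phi_r(p,\lambda)\ge\beta^Ty-f(y)-\lambda^TH(x)+c^Tx\ge\lambda^Tb-f(y)+c^Tx.\qquad\square$$

**Theorem 3.3** Let $v(P_b)$ be finite and let $\xi^1,\dots,\xi^r$ resolve $b$ in $C$. Then $v(P_b)=v(D_b^r)$ and the dual has an optimal solution. If $r\ge1$, one can take $\lambda^1=\xi^1$.

**Proof.** Let $C_j$ be as in Definition 2.1. We construct a reduction such that
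$$C_j=(Y_j\times Z_j)-H(X_j)=\{b'\in C:(\lambda^l)^T(b'-b)=0,\ l\le j\},\tag{3}$$
where $Z_j=\{z\leqq0:(\alpha^l)^Tz=0,\ l\le j\}$. This holds for $j=0$.

Assume (3) for some $j<r$, and put $\mu^j=\lambda^1+\dots+\lambda^j$, with $\mu^0=0$. Let $e_i$ be the $i$th unit vector. If $\mu_i^j=0$, then $b-e_i\in C_j$, and hence $\xi_i^{j+1}\ge0$. Therefore
$$\lambda^{j+1}=\xi^{j+1}+t\mu^j\geqq0$$
for large $t$. Since $\mu^j$ is constant as a linear function on $C_j$, we have $C_j[\lambda^{j+1}]=C_{j+1}\ni b$.

The maximization of $(\lambda^{j+1})^T((y,z)-H(x))$ separates in $y\in Y_j$, $z\in Z_j$ and $x\in X_j$, and the maximum in $z$ is zero. This gives (3) for $j+1$, together with
$$\sigma_{Y_j}(\beta^{j+1})+((\lambda^{j+1})^TH)^*_{X_j}(0)=(\lambda^{j+1})^Tb.$$
Formula (1) supplies $p^{j+1}$.

The restriction of $b'\mapsto v(P_{b'})$ to $C_r$ is convex and is finite at $b\in\operatorname{ri}(C_r)$. By [18, Theorems 7.2 and 23.4] there is $\xi$ with
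$$v(P_{b'})\ge v(P_b)+\xi^T(b'-b)\quad\text{for all }b'\in C_r.$$
If $\mu_i^r=0$, the choice $b'=b-e_i$ and monotonicity give $\xi_i\ge0$. So for large $t$ the vector $\lambda=\xi+t\mu^r$ is nonnegative and satisfies the same inequality.

For $x\in X_r$ and $y\in Y_r$ take $b'=(y,0)-H(x)\in C_r$. Then
$$f(y)-c^Tx\ge v(P_{b'})\ge v(P_b)+\beta^Ty-\lambda^TH(x)-\lambda^Tb.$$
Taking suprema and using (1), we find $p$ with $\lambda^Tb-\Phi_r(p,\lambda)\ge v(P_b)$. Theorem 3.2 gives equality. $\square$

## 4 The number of reduction steps

In this section $C\subseteq\mathbb R^d$ is any nonempty convex set, and $\xi(a)=a-\pi(a)$.

For $0<\theta<1$, call $z$ *$\theta$-central* in a nonempty compact convex set $V$ if
$$z-\theta V\subseteq(1-\theta)V.$$
This means that every $y\in V$ has a partner $y'\in V$ with $z=\theta y+(1-\theta)y'$. Equivalently,
$$\eta^Tz+\theta\sigma_V(-\eta)\le(1-\theta)\sigma_V(\eta)\quad\text{for all }\eta\in\mathbb Q^d.\tag{4}$$
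The $\theta$-central points form a convex subset of $\operatorname{ri}(V)$, by [18, Theorem 6.4]. The centroid $z$ of $V$ satisfies the classical inclusion $z-V\subseteq d(V-z)$ (see [19]), so it is $1/(d+1)$-central.

**Theorem 4.1** Let $C$ be a Souslin set and let $\Omega\subseteq\mathbb R^d$ be bounded, open and convex. Put $W=\Omega\cap\pi^{-1}(C)$, and for $a\in W$ put
$$W_a=\{a'\in W:\xi(a')=\xi(a)\}=\Omega\cap\big(\xi(a)+C[\xi(a)]\big).$$
For $0<\theta<1/(d+1)$, the set $W^\theta$ of all $a\in W$ that are $\theta$-central in $\operatorname{cl}(W_a)$ satisfies
$$|W^\theta|\ge\big(1-(d+1)\theta\big)^d\,|W|.\tag{5}$$
Consequently, $\pi(a)\in\operatorname{ri}(C[\xi(a)])$ for almost every $a\in\pi^{-1}(C)$.

**Proof.** We may assume that $|W|>0$. Write $V_a=\operatorname{cl}(W_a)$. The set $\{a\in W:\sigma_{V_a}(\eta)>s\}$ is a projection of the Souslin set
$$\{(a,z)\in W\times W:\xi(z)=\xi(a),\ \eta^Tz>s\}.$$
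Thus each function $a\mapsto\sigma_{V_a}(\eta)$ is measurable, and so is $W^\theta$, by (4).

Fix $0<\varepsilon<|W|$. By Lusin's theorem there is a compact $A\subseteq W$ with $|A|>|W|-\varepsilon$ on which these functions are continuous for all $\eta\in\mathbb Q^d$. Let $Z$ consist of the points that are $1/(d+1)$-central in $V_a$ for some $a\in A$. By (4), $Z$ is the projection of a compact set of pairs $(a,z)$, so it is compact. Central points of $V_a$ lie in $\operatorname{ri}(V_a)\subseteq W_a$. Hence, for $a\in A$ and $p=\xi(a)$, the set $Z\cap\xi^{-1}(p)$ is exactly the nonempty convex set of $1/(d+1)$-central points of $V_a$.

The convex function $g=\frac12\operatorname{dist}(\cdot,C)^2$ is differentiable with gradient $\xi$. The maximizers of $z\mapsto p^Tz-g(z)$ over $\mathbb R^d$ therefore form the set $\xi^{-1}(p)$. The functions $g_A^*$ and $g_Z^*$ are maxima of compact families of affine functions, so their subdifferentials are the convex hulls of the maximizers. For $p$ in the compact set $Q=\xi(A)$, both $A$ and $Z$ meet $\xi^{-1}(p)$. We obtain
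$$\partial g_A^*(p)=\operatorname{co}(A\cap\xi^{-1}(p)),\qquad\partial g_Z^*(p)=Z\cap\xi^{-1}(p).$$
In particular, $A\subseteq\partial g_A^*(Q)$.

Put $t=(d+1)\theta$ and $\chi=(1-t)g_A^*+tg_Z^*$. For $a\in A$, an element of $\partial\chi(\xi(a))$ has the form $a'=(1-t)y+tz$, where $y\in V_a$ and $(d+1)z-V_a\subseteq dV_a$. Therefore
$$a'-\theta V_a\subseteq(1-t)V_a+\theta dV_a=(1-\theta)V_a.$$
So $a'$ is $\theta$-central in $V_a$. It follows that $a'\in W_a$ and $V_{a'}=V_a$, whence $a'\in W^\theta$. Theorem 2.2 now gives
$$|W^\theta|\ge|\partial\chi(Q)|\ge(1-t)^d|\partial g_A^*(Q)|\ge(1-t)^d(|W|-\varepsilon).$$
This proves (5).

Letting $\theta\downarrow0$, we see that $a\in\operatorname{ri}(W_a)$ for almost every $a\in W$. Since $\Omega$ is open, this implies $\pi(a)\in\operatorname{ri}(C[\xi(a)])$. It remains to cover $\mathbb R^d$ by countably many open balls. $\square$

Equality holds in (5) when $\Omega$ is an open simplex contained in $C$. In that case $W^\theta$ consists of the points whose barycentric coordinates are all at least $\theta$.

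For $1\le q\le d$ and $r\ge0$ define
$$C_{q,r}=\{b\in C:\dim N_C(b)\ge q,\ \operatorname{dep}_C(b)>r\}.$$

**Theorem 4.2**

(a) The set $C_{q,r}$ is empty for $r>d-q$ and at most countable for $r=d-q$.

(b) If $C$ is a Souslin set, then $\mathcal H^{d-q}(C_{q,1})=0$.

(c) If $C$ is definable, then $\dim C_{q,r}\le d-q-r$.

**Proof.** (a) Put $\kappa=d-q$. If $\dim N_C(b)\ge q$, then $\dim C^b\le\kappa$. Proposition 2.4(a) gives $\operatorname{dep}_C(b)\le\kappa+1$, which proves the first assertion.

We prove the second by induction on $\kappa$, for all convex sets at once. If $b\in C_{q,\kappa}$, then
$$\dim C^b=\operatorname{dep}_{C^b}(b)=\kappa.$$
The set $\operatorname{ri}(C^b)+N_C(b)$ has nonempty interior, because its summands extend in orthogonal directions and have dimensions $\kappa$ and $q$. The map $\pi$ sends this set onto $\operatorname{ri}(C^b)$. By Proposition 2.4(b), different faces $C^b$ give disjoint sets of this kind. Hence only countably many faces occur.

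For $\kappa=0$ these faces are singletons. For $\kappa\ge1$, Proposition 2.4(a) gives $b\in(C^b)_{q+1,\kappa-1}$, and this set is countable by the induction hypothesis.

(b) By Theorem 4.1, the set
$$S=\{a\in\pi^{-1}(C):\pi(a)\notin\operatorname{ri}(C[\xi(a)])\}$$
has Lebesgue measure zero. If $b\in C_{q,1}$, no single vector resolves $b$, so $b+N_C(b)\subseteq S$. Thus $\mathcal H^q(S\cap\pi^{-1}(b))>0$ for every $b\in C_{q,1}$. Theorem 2.3 gives the assertion.

(c) All sets below have first-order descriptions in terms of $C$ and are therefore definable. Let $S_q=\{z\in C:\dim N_C(z)\ge q\}$. The map $(z,\eta)\mapsto z+\eta$ is injective on the set of pairs with $z\in S_q$ and $\eta\in N_C(z)$. Hence $\dim S_q\le d-q$.

We use induction on $r$, for all $q$ and all definable convex sets. If $V$ is such a set and $\dim V=j$, then
$$\dim\{b\in V:\operatorname{dep}_V(b)\ge r\}\le j-r.\tag{6}$$
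This is trivial when $r=0$ or $j=0$. Otherwise the set in (6) lies in $V_{d-j+1,r-1}$, and the induction hypothesis applies.

Now let $T=\{b\in C_{q,r}:\dim C^b=j\}$ be nonempty, and consider
$$\Lambda=\{(b,z):b\in T,\ z\in\operatorname{ri}(C^b)\}.$$
Projection onto $b$ shows that $\dim\Lambda=\dim T+j$. For $(b,z)\in\Lambda$, Proposition 2.4 gives $z\in S_q$, $C^z=C^b$ and $\operatorname{dep}_{C^z}(b)\ge r$. By (6), the fibers of the projection onto $z$ have dimension at most $j-r$. Consequently,
$$\dim T+j\le(d-q)+(j-r).$$
Taking the union over $j$ completes the proof. $\square$

## 5 Farkas-type results via reduced conjugate duality

We return to the data of Section 3. For a consistent shift $b=(u,w)$ and $(c,\gamma)\in\mathbb R^n\times\mathbb R$, consider the following statements.

(i) $x\in X,\ G(x)+w\leqq0\ \Rightarrow\ f(F(x)+u)\ge c^Tx+\gamma$.

(ii$_r$) There exist a reduction with $r$ steps at $b$, and $p\in\mathbb R^n$, $\alpha\geqq0$, $\beta\geqq0$, such that
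$$f^*_{Y_r}(\beta)+(\beta^TF)^*(p)+(\alpha^TG)^*_{X_r}(c-p)\le\beta^Tu+\alpha^Tw-\gamma.\tag{7}$$

We say that *$r$ steps suffice at $b$* if (i) and (ii$_r$) are equivalent for every $(c,\gamma)$. Let $E_{q,r}$ be the set of consistent shifts that have at least $q$ linearly independent abnormal multipliers and at which $r$ steps do not suffice.

The data are called *tame* if the intersection of $\Gamma$ with each bounded open cube is definable. This holds, for instance, if $X$ and $\operatorname{dom}(f)$ are semialgebraic and each component of $H$ is semialgebraic or real analytic on $\mathbb R^n$. It places no further restriction on the values of $f$.

**Theorem 5.1** If $b$ is consistent and has no nonzero abnormal multiplier, then zero steps suffice. For $1\le q\le d$ the following assertions hold.

(a) $E_{q,r}$ is empty for $r>d-q$ and at most countable for $r=d-q$. In particular, $d$ steps suffice at every consistent shift.

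(b) If $X$ and $\operatorname{dom}(f)$ are Borel sets, then $\mathcal H^{d-q}(E_{q,1})=0$. In particular, one step suffices at all consistent shifts outside an $\mathcal H^{d-1}$-null set.

(c) If the data are tame, then $E_{q,r}$ has Hausdorff dimension at most $d-q-r$.

**Proof.** Theorem 3.2 shows that (ii$_r$) implies (i). If (i) holds and $b\in C$, then $\gamma\le v(P_b)<+\infty$. Theorem 3.3 then gives (ii$_r$) for every $r\ge\operatorname{dep}_C(b)$. Hence $E_{q,r}\subseteq C_{q,r}$. If $N_C(b)=\{0\}$, then $b$ is an interior point of $C$ and has depth zero.

Assertion (a) follows from Theorem 4.2(a). Under the assumption of (b), $\Gamma$ is a Borel set. Its projection $C$ is a Souslin set, and Theorem 4.2(b) applies.

For (c), let $C(R)$ be the projection of $\Gamma\cap(-R,R)^{n+d}$ onto $\mathbb R^d$, for $R\in\mathbb N$. These sets are convex and definable, and their union is $C$. Since $\Gamma$ is convex and the cube is open,
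$$\operatorname{cone}(C(R)-b)=\operatorname{cone}(C-b)\quad\text{for }b\in C(R).$$
By Proposition 2.4(c), $C_{q,r}=\bigcup_R C(R)_{q,r}$. Theorem 4.2(c) gives the bound. $\square$

The assumption in (b) is satisfied whenever $X$ is closed and $f$ is lower semicontinuous.

**Remark 5.1** Theorem 5.1 contains [4, Theorem 4.1]. The condition $(CQ)$ used there asks for $x'\in\operatorname{ri}(X)$ with
$$F(x')\in\operatorname{ri}(\operatorname{dom}(f))-\operatorname{int}(\mathbb R_+^k),\qquad G(x')\leqq0,$$
and $G_i(x')<0$ for all nonaffine $G_i$. Apply Proposition 3.1 to $x'$ and to a step at $b=0$ starting from $(X,\operatorname{dom}(f))$. Since $F(x')$ is interior to $\operatorname{dom}(f)$, the step has $\beta^j=0$. By complementarity, $(\alpha^j)^TG$ is affine. It is minimized over $X$ at $x'\in\operatorname{ri}(X)$, so it is constant on $X$. Thus no step changes $X$ or $\operatorname{dom}(f)$, and (7) with $c=0$, $\gamma=0$ is the certificate of [4].

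Theorem 5.1 yields a theorem of the alternative that holds along entire families of systems.

**Corollary 5.2** Let $\varphi:[0,1]^s\to\mathbb R^d$ be Lipschitz, where $1\le s\le d$. Assume that the data are tame, or that $s=1$ and $X$, $\operatorname{dom}(f)$ are Borel sets. For almost every $b_0\in\mathbb R^d$, the following holds at every consistent $b\in b_0+\varphi([0,1]^s)$ and for every $(c,\gamma)$. Either the system
$$x\in X,\quad G(x)+w\leqq0,\quad f(F(x)+u)<c^Tx+\gamma$$
is solvable or (ii$_s$) holds, and the two cases exclude each other.

**Proof.** The exceptional vectors $b_0$ lie in $E_{1,s}-\varphi([0,1]^s)$. For $s=d$ this set is empty. For $s<d$ we have $\mathcal H^{d-s}(E_{1,s})=0$, so $E_{1,s}$ can be covered by balls of radii $\rho_i\le1$ with $\sum_i\rho_i^{d-s}$ arbitrarily small. The difference of the $i$th ball and $\varphi([0,1]^s)$ has measure $O(\rho_i^{d-s})$. $\square$

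We call $a\in\mathbb R^d$ *correctable* if a nearest consistent shift exists, that is, if $\pi(a)\in C$. For the corrected system, the reduction step can almost always be prescribed.

**Theorem 5.3** Let $X$ and $\operatorname{dom}(f)$ be Borel sets. For correctable $a$ put $b=\pi(a)$, $\xi=(\xi_F,\xi_G)=a-b$, and
$$X_1=\operatorname*{argmin}_{x\in X}\xi^TH(x),\qquad Y_1=\operatorname{dom}(f)[\xi_F].$$

(a) For almost every correctable $a$ and all $(c,\gamma)$, statement (i) holds at $b$ if and only if (7) holds with these sets for some $p$ and $\lambda=(\beta,\alpha)\geqq0$.

(b) Let $W$ be the set of correctable points of a bounded open convex set $\Omega$, and let $0<\theta<1/(d+1)$. There is a subset of $W$, of measure at least $(1-(d+1)\theta)^d|W|$, on which this equivalence holds and every such certificate satisfies
$$\sup_{b',b''\in B}\lambda^T(b'-b'')\le\frac1\theta\Big(\sup_{b'\in B}v(P_{b'})-\gamma\Big),\qquad B=C[\xi]\cap(\Omega-\xi).$$

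**Proof.** (a) Since $\xi\in N_C(b)$, it defines a reduction step, and (7) implies (i). By Theorem 4.1, $\xi$ resolves $b$ for almost every correctable $a$. Theorem 3.3 gives the converse.

(b) Take $a\in W^\theta$. Then $\xi$ resolves $b$, and $b$ is $\theta$-central in $\operatorname{cl}(B)$. Put $M=\sup_{b'\in B}v(P_{b'})-\gamma$, which we may assume finite, and $\ell(b')=\lambda^T(b'-b)$.

The vector $\xi$ defines the same reduction at every $b'\in B$. Theorem 3.2 and (7) give $\ell(b')\le v(P_{b'})-\gamma$, so $\ell\le M$ on $\operatorname{cl}(B)$. Each $b'\in B$ has a partner $b''\in\operatorname{cl}(B)$ with $\theta\ell(b')+(1-\theta)\ell(b'')=0$. Hence
$$-\frac{1-\theta}{\theta}M\le\ell\le M\quad\text{on }B,$$
which proves the estimate. The measure bound is (5). $\square$

We now show that the bounds of Theorem 5.1 are optimal. The Hausdorff measure with gauge function $h$ is denoted by $\mathcal H^h$.

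**Theorem 5.4** Fix $k\ge1$, $m\ge0$ and $1\le q\le d$, and put $\kappa=d-q$. Each of the following occurs with $n=\kappa+2$, a compact $X$, a linear $H$ and $f=\delta_{-\mathbb R^k_+}$.

(a) The set $X$ is semialgebraic, and for every $0\le r\le\kappa$ the set $E_{q,r}$ contains a nonempty semialgebraic set of dimension $\kappa-r$.

(b) Let $\kappa\ge2$, and let a nondecreasing gauge $h$ be given with $h(\rho)/\rho^\kappa\to\infty$ as $\rho\downarrow0$. Then $\mathcal H^h(E_{q,r})>0$ for all $r\le\kappa-1$. In particular, these sets can have Hausdorff dimension $\kappa$.

**Proof.** Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{\kappa+1}$ and identify $\mathbb R^{\kappa+1}$ with $\{x_0=0\}$. Put
$$H(x)=(-\bar x,0)\in\mathbb R^{\kappa+1}\times\mathbb R^{q-1}.$$
Choose an orthonormal basis $\omega_0,\dots,\omega_{\kappa+1}$ with $\omega_0=(1,0)$ and $\omega_{\kappa+1}$ a positive multiple of $(0,1,\dots,1)$. Take $c=\omega_0$ and $\gamma=0$.

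Let $\mathbb B_j$ be the closed unit ball of $L_j=\operatorname{span}(\omega_0,\dots,\omega_j)$. Put $K_0=\{0\}$ and $K_j=\mathbb B_1+\dots+\mathbb B_j$. Then
$$K_j[\omega_j]=\omega_j+K_{j-1}.$$

*A criterion.* Suppose that
$$X=M_0\supseteq M_1\supseteq\dots\supseteq M_{r+1}=\{\hat x\},\qquad\hat x=(0,\bar b),$$
and that the following conditions hold.

- For $l\le r$, the set $M_l$ is a translate of the sum of $\mathbb B_{j(l)}$ and a convex subset of $L_{j(l)}$, for some $j(l)\ge1$.
- For $l\le r$, one has $M_{l+1}=M_l[\nu_l]$ with a unit vector $\nu_l\in L_{j(l)}$ orthogonal to $\omega_0$.
- All components of $\nu_0\in\mathbb R^{\kappa+1}$ are positive.

We claim that $b=(\bar b,0)\in E_{q,r}$.

A point $x\in X$ is admissible exactly when $\bar x\geqq\bar b$. Since $\nu_0^T\bar x\le\nu_0^T\bar b$, this forces $\bar x=\bar b$. Then $\nu_l^Tx=\nu_l^T\hat x$ for every $l$, so $x=\hat x$. Thus $b$ is consistent and (i) holds. Moreover, $N_C(b)\supseteq\mathbb R_+\nu_0\times\mathbb R_+^{q-1}$, so $\dim N_C(b)\ge q$.

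A linear function maximized over $M_l$ at $\hat x$ is maximized over the ball summand at $\nu_l$. Hence the projection onto $L_{j(l)}$ of any normal to $M_l$ at $\hat x$ is a nonnegative multiple of $\nu_l$. By Proposition 3.1, a reduction step can therefore only keep $M_l$ or replace it by $M_{l+1}$. After $r$ steps we have $X_r=M_l$ for some $l\le r$.

Suppose that (7) holds, and let $\bar\lambda$ consist of the first $\kappa+1$ components of $\lambda$. Since $0=F(\hat x)+u\in Y_r$, we have $f_{Y_r}^*(\beta)\ge0$. By (1),
$$x_0+\bar\lambda^T\bar x\le\bar\lambda^T\bar b\quad\text{for all }x\in M_l.$$
Thus $\omega_0+\bar\lambda$ is normal to $M_l$ at $\hat x$. Its projection onto $L_{j(l)}$ has inner product $1$ with $\omega_0$, whereas $\nu_l\perp\omega_0$. This contradiction proves the claim.

(a) Take $X=K_{\kappa+1}$ and $\nu_l=\omega_{\kappa+1-l}$ for $l<r$. Then $M_r$ is a translate of $K_{\kappa+1-r}$. Let $\nu_r$ run through the unit vectors of $\operatorname{span}(\omega_1,\dots,\omega_{\kappa+1-r})$ that are not orthogonal to $\omega_1$. If $r=0$, require also that its components be positive. These vectors form a nonempty semialgebraic set of dimension $\kappa-r$.

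Each of them exposes a single point of every ball summand, and that point has $x_0=0$. So $M_r[\nu_r]$ is a singleton, and the criterion applies. By the uniqueness of the unit normal, the semialgebraic map $\nu_r\mapsto b$ is injective.

(b) We first construct a compact set $\Theta\subseteq[0,1]\times[0,1]^{\kappa-1}$ whose points $(t,z)$ are determined by $t$. Choose positive integers $n_l$ with $n_{l+1}\ge n_l+2$ and
$$4^l\le2^{N\kappa}h(2^{-N})\quad\text{for all }N\ge n_l.$$
Choose the binary digits of the coordinates of $z$ freely, and enumerate them in one fixed sequence. Let the digit of $t$ in position $n_l$ be the $l$th term of this sequence, and let its digit in position $n_l+1$ be zero. All other digits of $t$ are free.

The resulting set $\Theta$ is compact. The chosen expansion of $t$ has infinitely many zeros, so $t$ determines that expansion and hence determines $z$.

Let $\mu$ be the probability measure on $\Theta$ obtained by taking the free digits independent and uniform. Let $n_l\le N<n_{l+1}$. Within a set of diameter $O(2^{-N})$ there are boundedly many possibilities for the first $N$ digits of each coordinate. At least $N\kappa-2l$ of these digits are free. The measure of such a set is therefore
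$$O(4^l2^{-N\kappa})=O(h(2^{-N})).$$
By the mass distribution principle, every bi-Lipschitz image of $\Theta$ has positive $\mathcal H^h$-measure.

Identify $z$ with $\sum_{i<\kappa}z_i\omega_i$ and put
$$\nu(t)=\cos(\varepsilon t)\,\omega_{\kappa+1}+\sin(\varepsilon t)\,\omega_\kappa.$$
Here $0<\varepsilon<1$ is so small that $\nu(t)\in\mathbb R^{\kappa+1}$ has positive components for all $t\in[0,1]$. Define
$$X=\operatorname{co}\{\nu(t)+z:(t,z)\in\Theta\}+K_{\kappa-1}+\mathbb B_{\kappa+1}.$$
For $(t,z)\in\Theta$ we have
$$X[\nu(t)]=2\nu(t)+z+K_{\kappa-1},$$
because $\nu(t)^T\nu(t')<1$ for $t'\ne t$ and $t$ determines $z$.

Apply the criterion with $r=\kappa-1$, $\nu_0=\nu(t)$ and $\nu_l=\omega_{\kappa-l}$ for $1\le l\le\kappa-1$. It gives
$$\big(2\nu(t)+z+\omega_1+\dots+\omega_{\kappa-1},\,0\big)\in E_{q,\kappa-1}.$$
These points form a bi-Lipschitz image of $\Theta$, and $E_{q,\kappa-1}\subseteq E_{q,r}$ for $r\le\kappa-1$. For the last assertion take $h(\rho)=\rho^\kappa\log(1/\rho)$ near zero. $\square$

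## 6 Special cases

### 6.1 The max-function and least constraint violation

Let $f(y)=\max_j y_j$. Then $C=\mathbb R^k\times C_G$, where $C_G=-\mathbb R_+^m-G(X)$, so only the constraints have to be shifted. If $X$ is compact, the certificate can be written with conjugates relative to the original set $X$.

For $a\in\mathbb R^m$, let $S(a)$ be the set of minimizers of $\|(G(x)+a)_+\|$ over the compact set $X$, where the positive part is taken componentwise. The minimum equals $\operatorname{dist}(a,C_G)$. For every minimizer $x$, the vector $\xi=(G(x)+a)_+$ is such that $a-\xi$ is the projection of $a$ onto the closed set $C_G$. Hence $\xi$ depends only on $a$. With $\widetilde G=G+a-\xi$ we have
$$S(a)=\{x\in X:\widetilde G(x)\leqq0\}.$$

**Theorem 6.1** Let $X$ be compact. For every $a$ outside a Lebesgue null set depending only on $X$ and $G$, and for every $F$, the following statements are equivalent.

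(i) $x\in S(a)\Rightarrow\max_jF_j(x)\ge0$.

(ii) There exist $p\in\mathbb R^n$, $\alpha\geqq0$ and $\beta\geqq0$ with $\sum_j\beta_j=1$ such that
$$(\beta^TF)^*(p)+\lim_{t\to\infty}\big((\alpha+t\xi)^T\widetilde G\big)_X^*(-p)\le0.$$

**Proof.** By Theorem 4.1 applied to $C_G$, the vector $(0,\xi)$ resolves $(0,a-\xi)$ in $C$ for almost every $a$. This step has $Y_1=\mathbb R^k$, and $f^*$ is the indicator function of the unit simplex. By Theorems 3.2 and 3.3, statement (i) is equivalent to
$$(\beta^TF)^*(p)+(\alpha^T\widetilde G)^*_{X_1}(-p)\le0$$
for some $p,\alpha,\beta$ as in (ii).

The continuous function $\xi^T\widetilde G$ is nonnegative on $X$ and vanishes exactly on $X_1$. By compactness, the maximizers defining $((\alpha+t\xi)^T\widetilde G)^*_X(-p)$ accumulate only in $X_1$ as $t\to\infty$. These conjugates therefore decrease to $(\alpha^T\widetilde G)^*_{X_1}(-p)$. $\square$

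The case $k=1$ is the ordinary convex optimization problem. Compactness cannot be omitted, as Duffin's classical example shows. Take $X=\mathbb R^2$, $G(x)=\|x\|-x_1$ and $F(x)=x_2$. For every $a>0$ we have $\widetilde G=G$ and (i) holds, but $\inf(F+\alpha G)=-\infty$ for all $\alpha\ge0$.

### 6.2 The linear conic problem

Let $K\subseteq\mathbb R^n$ be a closed convex cone, $A\in\mathbb R^{m\times n}$ and $b\in A(K)$. A facial reduction step for the system $x\in K$, $Ax=b$ replaces the current face $K'$ by $K'\cap(A^Ty)^\perp$, where $A^Ty$ is nonpositive on $K'$ and $b^Ty=0$. The *singularity degree* is the least number of steps after which the system has a solution in the relative interior of the current face (see [11]).

**Theorem 6.2** The right-hand sides of singularity degree at least two form an $\mathcal H^{m-1}$-null set. If $K$ is definable, for instance the cone of positive semidefinite matrices, then those of singularity degree at least $r\ge1$ form a set of dimension at most $m-r$.

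**Proof.** The vectors $y$ allowed in a step are exactly the elements of $N_{A(K')}(b)$, and the image of the new face is $A(K')[y]$. Moreover, $A(\operatorname{ri}(K'))=\operatorname{ri}(A(K'))$. Hence the singularity degree equals $\operatorname{dep}_{A(K)}(b)$. Apply Theorem 4.2 with $d=m$ and $q=1$. $\square$

## 7 Conclusions

The certificate of Boţ, Hodrea and Wanka describes the consequences of every consistent composed convex system once $X$ and $\operatorname{dom}(f)$ have been reduced. The reduction can take $d$ steps. When these two sets are Borel, one step suffices almost everywhere on each level of degeneracy, and for almost every least-squares correction the correction vector provides that step. For tame data each further step is needed only in one further codimension. For general compact data this gain fails: if $d\ge3$, the shifts requiring at least $d-1$ steps can have the full dimension $d-1$.
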